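# The Block Length Needed to Approach the Communication Complexity of SK Generation in the Hypergraphical Source Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a hypergraphical source with secret key (SK) capacity $I$, fractional removal of hyperedges attains the least possible communication rate $R_{\rm SK}$ as the block length $n$ grows. We determine the worst-case speed of this convergence for sources on $m$ terminals whose hyperedges carry uniform bits. For every such source, a binary linear protocol gives a perfect SK whose length and communication are within $4\sqrt{nI\log m}$ bits of $nI$ and $nR_{\rm SK}$. Conversely, we construct sources on which every protocol misses one of the two targets by $\Omega(\min\{nI,\sqrt{nI\log m}\})$ bits, provided $nI$ lies between a large constant and $m^{1/4}$. The converse allows interaction, non-linear communication, private randomness and any fixed error below one. Thus, for relative accuracy $\epsilon$ between $m^{-1/9}$ and a small constant, the worst-case block length is $\Theta(\epsilon^{-2}\log m)$. In the same range of $\epsilon$, we give a source on which linear protocols need this many samples, while a non-linear protocol needs only $O(\epsilon^{-1}\log m)$.

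## I. Introduction

In the model of Csiszár and Narayan [1], several terminals observe correlated i.i.d. sequences and talk in public in order to agree on a secret key (SK). The least rate of communication at which SK capacity can be reached is called the *communication complexity*, $R_{\rm SK}$.

For hypergraphical sources, Mukherjee, Chan, Kashyap and Zhou [2] bounded $R_{\rm SK}$ from above by a linear program. Their protocol discards a fraction of each hyperedge and lets all terminals recover what is left. They showed by an example that removing whole bits from a single sample can give a worse bound, and they conjectured that the fractional bound is tight. The conjecture was proved for graphs in [3], and for all hypergraphs by Chan [4].

The rate in [2] therefore cannot be improved. However, a fraction of a hyperedge has to be realized over a block of samples, and these results do not say how long the block must be. For graphs the question is easy: spanning tree packing [5] comes within one bit of the asymptotic performance at every block length, for any number $m$ of terminals. We show that hypergraphs behave differently.

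We consider hyperedges carrying uniform bits. We measure a protocol by its *redundancy*, which is the larger of its shortfall in key length and its excess in communication. Writing $I$ for the SK capacity, we prove three results.

- Every source has redundancy at most $\min\{nI,4\sqrt{nI\log m}\}$ at every block length $n$ (Theorem 1). The bound does not depend on the number of hyperedges or on $R_{\rm SK}$.
- For $nI$ between a large constant and $m^{1/4}$, no protocol of any kind improves this worst-case bound by more than a constant factor (Theorem 5).
- In the same range, there is a source on which this lower bound holds for all linear protocols, while a non-linear protocol has redundancy at most $2\log m$ (Theorem 10).

The closest non-asymptotic work is that of Courtade and Halford [6]. They characterized the communication needed by one-shot *linear* protocols over a field of more than $m$ elements, and showed that splitting symbols can reduce it. One-shot linear protocols for finite linear sources are treated in [7]. Perfect SKs at finite block length, without a constraint on communication, are constructed in [8] and, for special hypergraphs, in [9]. To our knowledge, neither a guarantee logarithmic in $m$ nor a matching converse for unrestricted protocols was known.

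The order $\epsilon^{-2}\log m$ is familiar from sparse approximate solutions of covering programs, where Klein and Young [10] proved it necessary using random instances. Our hard source contains such an instance, but both directions need more. The program of [2] has exponentially many constraints, and a binary code must be found along with the rounding. In the converse, a non-linear protocol is not confined to whole bits, and Theorem 10 shows that it can defeat the covering instance. Our construction prevents this by making the key pass through relays, each of which sees only one hyperedge of that instance.

Section II contains the definitions. The upper and lower bounds are proved in Sections III and IV. Section V compares linear and non-linear protocols, and Section VI lists some remaining questions.

## II. Preliminaries

We write $\log$ for the base-2 logarithm, $[N]=\{1,\dots,N\}$, and $v(S)=\sum_{j\in S}v_j$.

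Let $\mathcal M=[m]$, $m\ge2$, be the set of terminals. Let $\mathcal E$ be a family of non-empty subsets of $\mathcal M$ with positive integer weights $\mathbf w(e)$. Hyperedge $e$ carries a string $\xi_e$ of $\mathbf w(e)$ uniform bits, all bits being independent. Terminal $i$ observes $n$ independent copies of $X_i=(\xi_e:i\in e)$. Throughout, a *source* is one of this form.

For a partition $\mathcal P$ of $\mathcal M$, let $|e|_{\mathcal P}$ be the number of cells that meet $e$. The SK capacity $I$ (see [2]) is the largest number for which $\mathbf x=\mathbf w$ satisfies
$$\sum_{e\in\mathcal E}\mathbf x(e)\,(|e|_{\mathcal P}-1)\ \ge\ I\,(|\mathcal P|-1)\quad\text{for all }\mathcal P. \tag{1}$$
If the hypergraph is connected, then $I\ge\min_e\mathbf w(e)\ge 1$. Otherwise $I=0$. By [2, Theorem 1] and [4, Corollary 2],
$$R_{\rm SK}=\min\Big\{\sum_{e}\mathbf x(e)\ :\ 0\le\mathbf x\le\mathbf w,\ \mathbf x\text{ satisfies (1)}\Big\}-I. \tag{2}$$
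We denote a minimizer by $\mathbf x^*$. Our proofs use $I$ and $R_{\rm SK}$ only through (1) and (2).

**Definition 1.** In a *protocol* of block length $n$, terminal $i$ holds $X_i^n$ and an independent, finite-valued private random variable. The communication is a sequence $\mathsf F=(\mathsf F_1,\dots,\mathsf F_r)$. The sender of $\mathsf F_t$ is determined by the earlier transmissions, and $\mathsf F_t$ is a function of these and of the sender's data. Terminal $i$ then computes, from its data and $\mathsf F$, an output $\mathsf K_i$ in a finite set $\mathcal K$.

The *key length* is $\ell=\log|\mathcal K|$. The *cost* is $c=\log|\mathcal F|$, where $\mathcal F$ is the support of $\mathsf F$. The *error* is the total variation distance between the laws of $(\mathsf K_1,\dots,\mathsf K_m,\mathsf F)$ and $(\mathsf U,\dots,\mathsf U,\mathsf F)$, where $\mathsf U$ is uniform on $\mathcal K$ and independent of $\mathsf F$.

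A protocol is *perfect* if its error is zero. It is *linear* if it uses no private randomness and $\mathsf F$ is an $\mathbb F_2$-linear function of the source bits. In particular, the symbol-splitting schemes of [6] over fields of characteristic two are linear in this sense.

**Definition 2.** The *redundancy* of a protocol is $\max\{nI-\ell,\ c-nR_{\rm SK}\}$. Its infimum over all protocols of block length $n$ and error at most $\delta$ is denoted by $\Delta_n^\delta$.

The *empty protocol*, with $\ell=c=0$, is perfect and has redundancy $nI$. We write $h=nI$ from now on.

## III. Upper Bound on the Redundancy

**Theorem 1.** *For every source on $m$ terminals and every $n\ge1$,*
$$\Delta_n^0\le\min\{nI,\ 4\sqrt{nI\log m}\}.$$
*The bound is achieved by a linear, non-interactive protocol.*

We will keep a random subset of the source bits and give each of them a random label in $\mathbb F_2^\ell$. To describe a good labelling, call a pair $(e,v)$, with $e\subseteq\mathcal M$ and $v\in\mathbb F_2^\ell$, a *constraint*. A tuple $z=(z_1,\dots,z_m)\in(\mathbb F_2^\ell)^m$ *satisfies* it if the inner product $v\cdot z_i$ is the same for all $i\in e$. The *solution space* of a collection of constraints consists of the tuples that satisfy all of them and have $z_1=0$. For a source bit $b$, let $e(b)$ be its hyperedge.

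We need three lemmas. The first turns a labelling into a protocol.

**Lemma 2.** *Let $B$ be a set of source bits with labels $v_b\in\mathbb F_2^\ell$. Suppose that the solution space $Z$ of the constraints $(e(b),v_b)$, $b\in B$, has dimension $d<\ell$. Then there is a perfect, linear, non-interactive protocol with key length $\ell-d$ and cost $|B|-(\ell-d)$.*

*Proof.* If $Z\neq0$, choose a hyperplane $H$ of $\mathbb F_2^\ell$ that misses some component $z_i$ of some $z\in Z$. Restricting the functionals $v_b$ to $H$ lowers $\ell$ by one and replaces $Z$ by its proper subspace $Z\cap H^m$. If $Z=0$, restriction to any hyperplane keeps it so. After $d$ restrictions the solution space is zero, so it suffices to treat $d=0$.

Let $C=\{(v_b\cdot\kappa)_{b\in B}:\kappa\in\mathbb F_2^\ell\}$, and let $B_i$ be the set of bits in $B$ seen by terminal $i$. The labels of $B_i$ span $\mathbb F_2^\ell$. Indeed, suppose that $\kappa\ne0$ is orthogonal to all of them. Put $z_i=\kappa$ and $z_j=0$ for $j\neq i$. Subtracting $z_1$ from every component gives a non-zero element of $Z$, a contradiction. Hence $\dim C=\ell$, and a word of $C$ is determined by its restriction to any $B_i$.

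Let $D_i$ consist of the vectors in $C^\perp$ supported on $B_i$. Suppose that $y\in\mathbb F_2^B$ is orthogonal to every $D_i$. Then $y$ agrees on $B_i$ with a word of $C$, say $y_b=v_b\cdot z_i$ for $b\in B_i$. The tuple $(z_i-z_1)_i$ lies in $Z$, so all the $z_i$ are equal and $y\in C$. Therefore $\sum_iD_i=C^\perp$.

Choose a basis of $C^\perp$ from $\bigcup_iD_i$. Each of the corresponding $|B|-\ell$ parities of the source bits can be computed by some terminal, which announces it. This reveals exactly the coset of $C$ containing the vector of bits in $B$, and every terminal can then recover that vector. Write it as a fixed coset representative plus $(v_b\cdot\mathsf K)_{b\in B}$. The key $\mathsf K$ is uniform and independent of the coset. ∎

The second lemma converts (1) into a statement about subspaces. For a subspace $\mathcal Y$ of $\{y\in\mathbb F_2^m:y_1=0\}$, let $\rho_e(\mathcal Y)$ be the codimension in $\mathcal Y$ of the vectors that are constant on $e$. Note that $\rho_{\mathcal M}(\mathcal Y)=\dim\mathcal Y$.

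**Lemma 3.** *For every such subspace, $\sum_e\mathbf x^*(e)\rho_e(\mathcal Y)\ge I\rho_{\mathcal M}(\mathcal Y)$.*

*Proof.* Take a basis $y^1,\dots,y^r$ of $\mathcal Y$ in row echelon form. Define the *level* of terminal $i$ as the largest $j$ with $y^j_i=1$, or $0$ if there is none. Terminal 1 has level $0$, and the pivot of $y^j$ has level $j$. The levels therefore form a partition $\mathcal P$ with $r+1$ cells.

Suppose that $e$ contains terminals $i_0,\dots,i_s$ of levels $j_0<\dots<j_s$. The matrix $(y^{j_a}_{i_b}-y^{j_a}_{i_0})_{a,b=1}^s$ is triangular with unit diagonal. Hence $\rho_e(\mathcal Y)\ge|e|_{\mathcal P}-1$, and (1) gives the claim. ∎

The third lemma is the main step. It shows that the random constraints are at least as effective as a Poisson number of constraints, each involving *all* the terminals. Comparisons through Poisson processes were used for submodular functions in [11]. Here the comparison is driven by Lemma 3.

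**Lemma 4.** *Put each source bit $b$ into $B$ with probability $p_b=\mathbf x^*(e(b))/\mathbf w(e(b))$ and give it a uniform label, all choices being independent. Then, for $0<\beta\le\ln2$, the solution space satisfies*
$$\mathbb E\dim Z\le\frac{m-1}{\beta}\exp\big(\beta\ell-h(1-e^{-\beta})\big).$$

*Proof.* For $s,t\in[0,1]$, form a random collection of constraints as follows. Each source bit $b$ contributes $(e(b),v_b)$ with probability $sp_b$. In addition there are $\mathrm{Poisson}(th)$ constraints of the form $(\mathcal M,v)$. All labels are uniform, and all choices are independent. Let $Z$ now denote the solution space of this collection, and let $D(s,t)=\mathbb E\dim Z$. This is a smooth function, and we must bound $D(1,0)$.

For a fixed solution space $Z$, let $g_e(Z)$ be the expected drop in dimension caused by one more constraint $(e,v)$ with $v$ uniform. The drop is the rank of a linear map restricted to $Z$, so $g_e$ is increasing in $Z$. With $Z_v=\{(v\cdot z_i)_i:z\in Z\}$, we have $g_e(Z)=\mathbb E_v\,\rho_e(Z_v)$. Lemma 3 thus gives
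$$\sum_e\mathbf x^*(e)\,g_e(Z)\ge I\,g_{\mathcal M}(Z).$$

Let $Z^{-b}\supseteq Z$ be the solution space when the constraint of $b$, if present, is omitted. Differentiating the Bernoulli and Poisson probabilities gives the two equalities in
$$\frac{\partial D}{\partial s}=-\sum_bp_b\,\mathbb E\,g_{e(b)}(Z^{-b})\le-n\sum_e\mathbf x^*(e)\,\mathbb E\,g_e(Z)\le-h\,\mathbb E\,g_{\mathcal M}(Z)=\frac{\partial D}{\partial t}.$$
So $D(s,1-s)$ is non-increasing in $s$, and $D(1,0)\le D(0,1)$.

At $(s,t)=(0,1)$ there are $T\sim\mathrm{Poisson}(h)$ labels, and the constraints say that each of $z_2,\dots,z_m$ is orthogonal to all of them. Given $T$, the expected number of vectors orthogonal to all the labels is at most $1+2^{\ell-T}$. By Jensen's inequality,
$$D(0,1)\le(m-1)\,\mathbb E\log(1+2^{\ell-T}).$$
For $\theta=\beta/\ln2\le1$ and $y\geq 0$, we have $\log(1+y)\le\theta^{-1}\log(1+y^\theta)\le y^\theta/\beta$. Hence $D(0,1)\le\frac{m-1}\beta\,\mathbb E\,e^{\beta(\ell-T)}$, which is the stated bound. ∎

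*Proof of Theorem 1.* If $h\le16\log m$, use the empty protocol. Otherwise set $\beta=\sqrt{2\ln m/h}<\ln 2$ and $\ell=\lfloor h-\beta h\rfloor$. Since $1-e^{-\beta}\ge\beta-\beta^2/2$, Lemma 4 gives
$$\mathbb E\dim Z\le\frac{m-1}{\beta}\,e^{-\beta^2h/2}<\frac1\beta.$$
So $\dim Z<2/\beta$ with probability greater than $1/2$.

By (2), $\mathbb E|B|=nR_{\rm SK}+h$. A sum of independent Bernoulli variables is at most the ceiling of its mean with probability at least $1/2$ [13]. Hence some outcome has both $\dim Z<2/\beta$ and $|B|\le nR_{\rm SK}+h+1$.

For this outcome, put $\ell'=\ell-\dim Z$. Both $h-\ell'$ and $|B|-\ell'-nR_{\rm SK}$ are at most
$$\beta h+\frac2\beta+2\le(1.2+1.7+0.5)\sqrt{h\log m}<4\sqrt{h\log m}<h.$$
In particular $\ell'>0$, and Lemma 2 supplies the protocol. ∎

## IV. Lower Bound on the Redundancy

We now show that Theorem 1 has the right order. Put
$$\mu=\min\{h,\sqrt{h\log m}\},\qquad\alpha=10^{-6}.$$
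We have not tried to optimize the constants.

**Theorem 5.** *There is a constant $m_0$, and for each $\delta\in[0,1)$ a constant $h_0(\delta)$, with the following property. For every $m\ge m_0$ and every positive integer $I$, there is a source on $m$ terminals, with SK capacity $I$ and $R_{\rm SK}\le3I$, such that*
$$\Delta_n^\delta\ge\alpha\min\{nI,\sqrt{nI\log m}\}\qquad\text{whenever }h_0(\delta)\le nI\le m^{1/4}.$$

The construction uses the following lemma, which is proved in the Appendix.

**Lemma 6.** *Let $m$ be sufficiently large and $N=\lceil m^{1/3}\rceil$. There is a list $\mathcal S$ of $m-N-1$ subsets of $[N]$ with the following properties.*

*(a) Every $S\in\mathcal S$ has $|S|\ge s:=N/2-\sqrt{N\ln m}$.*

*(b) If $h\ge640^2$, $v\in\mathbb R^N$, and some $J\subseteq[N]$ has $|J|\le3h$ and $v(J)\ge h/10$, then*
$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S}2^{-v(S)}\ \ge\ 2^{-v([N])/2+6\alpha\mu-2}.$$

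### A. The source

The terminals are a *root*, $N$ *relays*, and one *receiver* for each entry of $\mathcal S$. There are $N+1$ hyperedges, each of weight $I$:

- $e_0$ contains the root and all the relays;
- $e_j$, for $j\in[N]$, contains relay $j$ and the receivers $S$ with $j\in S$.

The hypergraph is connected and the root lies in only one hyperedge, so the SK capacity is $I$.

To bound $R_{\rm SK}$, take $\mathbf x(e_0)=I$ and $\mathbf x(e_j)=I/s$. Suppose that $e_0$ meets $q$ cells of $\mathcal P$. Every $e_j$ meets one of these cells. Each of the other $|\mathcal P|-q$ cells contains a receiver, so it meets at least $s$ of the $e_j$. The left side of (1) is therefore at least $I(q-1)+I(|\mathcal P|-q)$, and $\mathbf x$ is feasible in (2). For large $m$, this gives
$$R_{\rm SK}\le IN/s\le I\big(2+8\sqrt{(\ln m)/N}\big)\le3I.$$
If $h\le m^{1/4}$, then $h\sqrt{(\ln m)/N}\le\mu\max\{\sqrt{(\ln m)/N},\,m^{-1/24}\}$. So, for $m\ge m_0$,
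$$nR_{\rm SK}\le2h+\alpha\mu. \tag{3}$$

We will attach to each run of a protocol a vector $V\in\mathbb R^N$ that records how much of each hyperedge is used. Every receiver needs about $\ell$ bits of this vector, and the total is at most about $c$. The relays force $V$ to have large mass on a small set $J$, so Lemma 6(b) applies.

### B. Information densities

The next lemma is an exponential form of the chain-rule argument behind Shearer's inequality.

**Lemma 7.** *Let $Y=(Y_1,\dots,Y_N)$ have any law $P$ on $\Omega^N$, where $\Omega$ is finite. Put $V_j=\log\big(|\Omega|\,P(Y_j\mid Y_1,\dots,Y_{j-1})\big)$. For $S\subseteq[N]$ and $\varphi:\Omega^S\to[0,\infty)$,*
$$\mathbb E\big[2^{-V(S)}\varphi(Y_S)\big]\le|\Omega|^{-|S|}\sum_{y_S}\varphi(y_S).$$

*Proof.* Generate $y_1,\dots,y_N$ in order. For $j\in S$, draw $y_j$ uniformly. For $j\notin S$, draw it from $P(\cdot\mid y_1,\dots,y_{j-1})$, or uniformly if this is undefined. The resulting law equals $P(y)2^{-V(S)}$ on the support of $P$, and under it $y_S$ is uniform. ∎

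Fix a protocol for our source with error at most $\delta$, and extend its functions arbitrarily to arguments that cannot occur. Set $u=\log\frac7{1-\delta}$ and $\Omega=\mathbb F_2^h$. Let $Y_j=\xi_{e_j}^n\in\Omega$. Let $A$ consist of $\xi_{e_0}^n$ and the private variables of the root and the relays. Then $A$ is independent of $Y$, and the root's output $\mathsf K$ is a function of $(A,\mathsf F)$. Writing $P$ for the law of the protocol, define
$$V_j=\log\big(2^h\,P(Y_j\mid Y_1,\dots,Y_{j-1},A,\mathsf F)\big).$$

Next we describe the relays. Suppose that $A=a$, the history is $f_1,\dots,f_{t-1}$, and relay $j$ is to speak. Let $q_t$ be the law that its transmission would have if $y_j$ were uniform over the values consistent with its own earlier transmissions. Designate a most likely value under $q_t$ as the *default*. Every other value has $q_t$-probability at most $1/2$.

Let $\Omega_j(a,f)$ be the set of $y_j$ consistent with all the transmissions of relay $j$ in $f$. Define
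$$\zeta_j=-\log\frac{|\Omega_j(A,\mathsf F)|}{2^h}=\sum_{t\text{ sent by relay }j}-\log q_t(\mathsf F_t),\qquad J=\{j:\zeta_j\ge1\}.$$
A relay that ever departs from the default belongs to $J$.

Following the conditional independence testing method of Tyagi and Watanabe [12], we compare $P$ with a law $P'$ under which no key can be formed. Under $P'$, the source, the private variables, the root and the receivers behave as before. The relays ignore $Y$. Each relay transmission is the default with probability $7/8$, and is a fresh draw from $q_t$ otherwise. Call this mixture $q_t'$, and let
$$\Lambda=\sum_{t\text{ sent by a relay}}-\log q'_t(\mathsf F_t).$$
At a default value, $q_t'=\frac78+\frac18q_t\ge q_t^{1/8}$ by the AM–GM inequality. At any other value, $q_t'=q_t/8\ge q_t^4$. Therefore
$$\Lambda\le\tfrac18\,\zeta([N])+4\,\zeta(J). \tag{4}$$

Finally, for $f\in\mathcal F$, call $(\kappa,f)$ *light* if both $P(\mathsf K=\kappa\mid f)$ and $P'(\mathsf K=\kappa\mid f)$ are at most $2^{u-\ell}$. Both are defined, since $q'_t\ge q_t/8$ implies $P'(f)>0$. Let $G$ be the event that all terminals output $\mathsf K$ and that $(\mathsf K,\mathsf F)$ is light. For each $f$, at most $2\cdot2^{\ell-u}$ keys fail to be light. Comparing with the ideal law in Definition 1, we get
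$$P(G)\ge1-\delta-2\cdot2^{-u}=5\cdot2^{-u}. \tag{5}$$

**Lemma 8.** *With expectations taken under $P$,*

1. $\mathbb E\,[1/P(\mathsf F\mid A)]\le2^c$;
2. $\mathbb E\,[\mathbf 1_G\,2^{-V(S)}]\le2^{u-\ell}$ *for every $S\in\mathcal S$;*
3. $\mathbb E\,[\mathbf 1_G\,2^{-\Lambda}]\le2^{u-\ell}$;
4. $\mathbb E\,[2^{\zeta(J)-V(J)}]\le1$.

*Proof.* 1) Given $A=a$, the expectation counts the transcripts of positive probability.

2) The event $\{\mathsf F=f\}$ is an intersection of events, one for each terminal, each depending only on that terminal's data. Hence, given $(A,Y,\mathsf F)=(a,y,f)$, the output of receiver $S$ has a law $\varphi(\cdot\mid y_S,f)$ that depends only on $(y_S,f)$. Let $\bar\varphi(\kappa\mid f)$ be its average over uniform $y_S$. Apply Lemma 7 conditionally on $(A,\mathsf F)$, which fixes $\mathsf K$. This gives
$$\mathbb E[\mathbf 1_G2^{-V(S)}]\le\sum_{(\kappa,f)\text{ light}}P(f)\,P(\mathsf K=\kappa\mid f)\,\bar\varphi(\kappa\mid f)\le2^{u-\ell},$$
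because $\sum_\kappa\bar\varphi(\kappa\mid f)=1$.

3) Let $\tilde Y$ consist of $Y$ and the receivers' private variables. On the support of $P$, we have $P'(a,\tilde y,f)=P(a,\tilde y,f)\,2^{-\Lambda}$. So the expectation is at most the $P'$-probability that $(\mathsf K,\mathsf F)$ is light and a fixed receiver outputs $\mathsf K$.

Now $P'(a,\tilde y,f)$ is a function of $(a,f)$ times a function of $(\tilde y,f)$. Under $P'$, the outputs of the root and of that receiver are therefore independent given $\mathsf F$. By the definition of a light pair, the probability in question is at most $2^{u-\ell}$.

4) Given $(A,\mathsf F)$, the set $J$ is fixed and $Y_J\in\prod_{j\in J}\Omega_j(A,\mathsf F)$. Apply Lemma 7 with $\varphi$ the indicator of this product, whose density is $2^{-\zeta(J)}$. ∎

### C. Proof of Theorem 5

Take $h_0(\delta)=((u+1)/\alpha)^2$. Since $\mu\ge\sqrt h$, we have $u+1\le\alpha\mu\le\alpha h$. Suppose that the protocol has redundancy less than $\alpha\mu$. By (3),
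$$\ell>h-\alpha\mu,\qquad c<2h+2\alpha\mu. \tag{6}$$
In particular, $c+u\le3h$ and $\ell-2u\ge7h/8$.

Average part 2 of Lemma 8 over $\mathcal S$, and apply Markov's inequality to each of the four parts with failure probability $2^{-u}$. By (5), some outcome in $G$ of positive probability satisfies all of
$$-\log P(\mathsf F\mid A)\le c+u,\qquad\frac1{|\mathcal S|}\sum_{S\in\mathcal S}2^{-V(S)}\le2^{2u-\ell}, \tag{7}$$
$$\Lambda\ge\ell-2u,\qquad V(J)\ge\zeta(J)-u. \tag{8}$$

Fix this outcome. By Bayes' rule, $V([N])=\log\frac{P(\mathsf F\mid A,Y)}{P(\mathsf F\mid A)}\le c+u$. Given $A=a$, the transcript $f$ can occur only if $Y_j\in\Omega_j(a,f)$ for every $j$. Hence $P(\mathsf F\mid A)\le2^{-\zeta([N])}$, and so
$$|J|\le\zeta([N])\le c+u\le3h.$$
By (4) and (8), $4\zeta(J)\ge\frac78h-\frac38h$. Consequently $V(J)\ge h/8-u\ge h/10$.

Lemma 6(b) now applies to $v=V$. Together with (7), it gives $2u-\ell\ge-\frac{c+u}2+6\alpha\mu-2$. Rearranging,
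$$c-2\ell\ge12\alpha\mu-5u-4\ge7\alpha\mu. \tag{9}$$
But (6) gives $c-2\ell<4\alpha\mu$, a contradiction. ∎

The two theorems determine the worst-case block length for a given relative accuracy.

**Corollary 9.** *Fix $\delta\in[0,1)$. Let $m$ be sufficiently large and $m^{-1/9}\le\epsilon<\alpha$. Every source on $m$ terminals has $\Delta_n^0\le\epsilon nI$ for all $n\ge16\epsilon^{-2}\log m$. Some source on $m$ terminals with $I=1$ has $\Delta_n^\delta>\epsilon nI$ for all $n$ with $h_0(\delta)\le n<\alpha^2\epsilon^{-2}\log m$.*

*Proof.* The first claim follows from Theorem 1, since $I=0$ or $I\ge1$. The second follows from Theorem 5, since $\epsilon^{-2}\log m\le m^{1/4}$ for large $m$. ∎

Some upper limit on $n$ is unavoidable in Theorem 5. For a fixed source, $\mathbf x^*$ and the associated omniscience rates can be taken rational. The linear omniscience codes in [6, Theorem 1] then give zero redundancy at some block length $n_0$. Repeating that protocol gives $\Delta_n^0\le n_0I$ for all $n$.

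## V. Linear Versus Non-Linear Protocols

Theorems 1 and 5 show that removal of bits followed by linear communication is order-optimal in the worst case. On an individual source it can be far from optimal. Add to the source of Section IV a *hub*, that is, one more terminal belonging to every hyperedge. The SK capacity is still $I$. Since the hub lies in $e_0$, the proofs of (3) and of $R_{\rm SK}\le3I$ are unchanged.

**Theorem 10.** *Let $\delta\in[0,1)$, let $m$ be sufficiently large, and let $h_0(\delta)\le nI\le m^{1/4}$. For the source with a hub, on $m+1$ terminals:*

*(a) every linear protocol with error at most $\delta$ has redundancy at least $\alpha\min\{nI,\sqrt{nI\log m}\}$;*

*(b) some perfect protocol, in which only the hub speaks, has redundancy at most $2\log m$.*

*Proof.* (a) Suppose that a linear protocol has smaller redundancy, so that (6) holds. Define $A$, $V$ and $G$ as before, omitting the condition on $P'$ from the definition of a light pair. Inequality (5) and parts 1 and 2 of Lemma 8 keep their proofs, so some outcome satisfies (7).

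Given $(A,\mathsf F)$, the vector $Y$ is uniform on an affine subspace. Hence each $V_j$ is a non-negative integer. With $J=\{j:V_j\ge1\}$, we get $|J|\le V([N])\le c+u\le3h$. The second inequality in (7) gives $V(J)=V([N])\ge\ell-2u\ge h/10$. Lemma 6(b) yields (9), which again contradicts (6).

(b) The idea is to use a fraction of a bit of a hyperedge by excluding a small share of its values. If $h\le2\log m$, the empty protocol suffices, so assume that $h>2\log m$.

Put $x_j=\mathbf x^*(e_j)/I\in[0,1]$. Apply (1) to the two-cell partitions that isolate the root or a receiver. This gives $\mathbf x^*(e_0)=I$ and $x(S)\ge1$ for all $S\in\mathcal S$. Hence $nR_{\rm SK}=h\,x([N])$ and $x([N])\le3$.

Choose $W_j\subseteq\Omega$ of size $\lceil2^{h(1-x_j)}\rceil$, and let $W=\prod_jW_j$. Rounding up multiplies $|W_j|$ by at most $2$ when $x_j>1/2$, which happens for at most five indices. For the other indices it multiplies $|W_j|$ by at most $1+1/m$. Since $(1+1/m)^N\le2$,
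$$\frac{|W|}{2^{hN}}\ge2^{-nR_{\rm SK}},\qquad\prod_{j\in S}\frac{|W_j|}{2^h}\le2^{6-h}\quad(S\in\mathcal S).$$

Let $\ell=h-\lceil\log m\rceil-7$, and let $L:\mathbb F_2^\ell\to\Omega^N$ be a uniformly random linear map. Call $\omega\in W$ *ambiguous* if, for some $S\in\mathcal S$ and some $\kappa\ne0$, we have $(\omega+L\kappa)_j\in W_j$ for all $j\in S$. A given $\omega$ is ambiguous with probability at most $m\,2^\ell\,2^{6-h}\le1/2$. Fix an $L$ for which the set $W'$ of unambiguous points has size at least $|W|/2$.

Take $\lceil hN\,2^{nR_{\rm SK}+1}\rceil$ independent uniform translates of $W'$. They miss a given point of $\Omega^N$ with probability at most $e^{-hN}<2^{-hN}$. So we can fix translates $\tau_f+W'$, this many in number, that cover $\Omega^N$.

The protocol is a variant of the code-offset construction of [14]. The key $\mathsf K$ consists of the first $\ell$ bits of $\xi_{e_0}^n$, which the root, the relays and the hub already know. The hub announces the least $f$ such that $Y+L\mathsf K\in\tau_f+W'$. Since $Y+L\mathsf K$ is independent of $\mathsf K$, so is the announcement.

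Receiver $S$ looks for a $\kappa$ such that $(Y+\tau_f+L\kappa)_j\in W_j$ for all $j\in S$. The true key passes this test. No other key does, because $Y+\tau_f+L\mathsf K$ is unambiguous. The protocol is therefore perfect.

Finally, $h-\ell\le\log m+8$ and $c-nR_{\rm SK}\le\log(hN)+2$. Both are at most $2\log m$ for large $m$. ∎

For $I=1$ and $\epsilon$ as in Corollary 9, block length $\lceil2\epsilon^{-1}\log m\rceil$ thus gives redundancy at most $\epsilon n$ on this source. Linear protocols fail to do so at every block length with $h_0(\delta)\le n<\alpha^2\epsilon^{-2}\log m$.

## VI. Concluding Remarks

The rate given by fractional removal of hyperedges was known to be optimal. We have shown that, with a suitable binary code, its worst-case speed of convergence is also optimal up to a constant factor, for uniform hyperedge variables and $h_0(\delta)\le nI\le m^{1/4}$. For graphs the redundancy is below one bit, so the dependence on $m$ comes from the larger hyperedges.

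The constants in Theorems 1 and 5 are far apart, and we have not determined the worst case for $nI>m^{1/4}$. It would also be useful to know which hypergraphs admit the faster, non-linear convergence of Theorem 10.

## Appendix: Proof of Lemma 6

Draw the entries of $\mathcal S$ independently and uniformly from the subsets of $[N]$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $1/m$.

There are at most $2^{N^2+1}$ families of the form $\{S:v(S)\le y\}$ with $v\in\mathbb R^N$ and $y\in\mathbb R$ [15]. Consider one whose probability under the uniform law is $p\ge m^{-1/4}$. By the Chernoff bound, it contains less than a fraction $p/2$ of the list with probability at most $\exp(-|\mathcal S|m^{-1/4}/8)$. Since $N^2=o(m^{3/4})$, for large $m$ we can fix a list that satisfies (a) and for which this happens to no such family.

To prove (b), we use a blocking argument of Montgomery-Smith [16]. We may assume that $m\ge2^{20}$. Let
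$$k=\big\lfloor\min\{h/640^2,\ (\log m)/20\}\big\rfloor\ge1.$$
For uniform $S$, we can write $v(S)=\frac12v([N])-\frac12\sum_j\sigma_jv_j$, where the $\sigma_j$ are independent uniform signs. Split $J$ into $k$ groups, possibly empty, each of size at most $\lceil3h/k\rceil\le4h/k$.

For a group $Q$, the sum $\Sigma_Q=\sum_{j\in Q}\sigma_jv_j$ is symmetric and satisfies $\mathbb E\Sigma_Q^4\le3(\mathbb E\Sigma_Q^2)^2$. By the Paley–Zygmund and Cauchy–Schwarz inequalities, with probability at least $3/32>2^{-4}$,
$$\Sigma_Q\ge\frac12\Big(\sum_{j\in Q}v_j^2\Big)^{1/2}\ge\frac14\sqrt{\frac kh}\,\sum_{j\in Q}|v_j|.$$
The signed sum over the indices outside $J$ is non-negative with probability at least $1/2$. These $k+1$ events are independent, and $\sum_{j\in J}|v_j|\ge h/10$. So, with probability at least $2^{-4k-1}\ge m^{-1/4}$,
$$v(S)\le\tfrac12v([N])-\sqrt{hk}/80.$$

At least a fraction $2^{-4k-2}$ of the list satisfies this inequality. The average in (b) is therefore at least
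$$2^{-v([N])/2+\sqrt{hk}/80-4k-2}.$$
Since $k\le h/640^2$, we have $4k\le\sqrt{hk}/160$. Since $k\ge\min\{h,\log m\}/(2\cdot640^2)$, we have $\sqrt{hk}\ge\mu/1000$. Hence $\sqrt{hk}/80-4k\ge\mu/160000\ge6\alpha\mu$, as required. ∎

## References

[1] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, pp. 3047–3061, 2004.

[2] M. Mukherjee, C. Chan, N. Kashyap and Q. Zhou, "Bounds on the communication rate needed to achieve SK capacity in the hypergraphical source model," arXiv:1601.05377.

[3] C. Chan, M. Mukherjee, N. Kashyap and Q. Zhou, "Secret key agreement under discussion rate constraints," arXiv:1701.05008.

[4] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894.

[5] S. Nitinawarat and P. Narayan, "Perfect omniscience, perfect secrecy and Steiner tree packing," *IEEE Trans. Inf. Theory*, vol. 56, pp. 6490–6500, 2010.

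[6] T. A. Courtade and T. R. Halford, "Coded cooperative data exchange for a secret key," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3785–3795, 2016. Theorem numbers refer to arXiv:1407.0333.

[7] C. Chan, N. Kashyap, P. K. Vippathalla and Q. Zhou, "One-shot perfect secret key agreement for finite linear sources," arXiv:1901.05817.

[8] C. Chan, "Linear perfect secret key agreement," in *Proc. IEEE Inf. Theory Workshop*, 2011, pp. 723–726.

[9] M. Mukherjee, S. Chatterjee and A. Sethi, "Perfect secret key generation for a class of hypergraphical sources," arXiv:2601.10697.

[10] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, vol. 44, 2015.

[11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *Proc. IPCO*, 2007.

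[12] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, pp. 1191–1195, 1968.

[14] A. Juels and M. Wattenberg, "A fuzzy commitment scheme," in *Proc. ACM CCS*, 1999.

[15] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

[16] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, vol. 109, pp. 517–522, 1990.
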